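# Sharp parameter conditions for the Bregman primal-dual hybrid gradient method with a strongly convex primal function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Kong, Liu and Shen gave a relaxed parameter condition for the primal-dual hybrid gradient method when the primal function is $\gamma$-strongly convex. Its best case is $\tau\sigma\|A\|^2\le 1+\gamma\tau$. We study how far this condition can be improved when the proximal terms are Bregman distances of 1-strongly convex kernels in finite dimension.

For arbitrary norms and monotone operators, the primal one being $\gamma$-strongly monotone, we find the exact threshold for every extrapolation parameter $\alpha\ge0$. When $\alpha\le1/(1+\gamma\tau)$, it is their condition with $\gamma$ replaced by $2\gamma$. Its maximum is $1+2\gamma\tau$. For convex functions and Euclidean norms we also find the exact threshold for every $\alpha\ge0$, and its maximum is $1+\gamma\tau+\sqrt{\gamma\tau(2+\gamma\tau)}$. For convex functions and arbitrary norms, the best bound lies between $1+2\gamma\tau$ and $1+5\gamma\tau$.

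Strictly below each threshold the primal iterates converge. Strictly above it we construct periodic orbits, using non-quadratic kernels.

*Key words and phrases.* Primal-dual hybrid gradient method, Bregman distance, saddle-point problem, parameter condition, counter-example.

## 1. Introduction

This paper concerns the saddle-point problem

$$\min_x\max_y\ g(x)+\langle Ax,y\rangle-f^*(y)\tag{1.1}$$

on finite-dimensional normed spaces. Here $g$ and $f^*$ are proper closed convex functions, and $g$ is strongly convex with modulus $\gamma>0$. The primal-dual hybrid gradient (PDHG) method with Bregman distances $D_h$ and $D_\psi$ is

$$\begin{cases}
x^{k+1}=\arg\min_x\{g(x)+\langle Ax,y^k\rangle+\tau^{-1}D_h(x,x^k)\},\\
\bar x^{k+1}=x^{k+1}+\alpha(x^{k+1}-x^k),\\
y^{k+1}=\arg\min_y\{f^*(y)-\langle A\bar x^{k+1},y\rangle+\sigma^{-1}D_\psi(y,y^k)\}.
\end{cases}\tag{1.2}$$

The kernels $h$ and $\psi$ are 1-strongly convex, and quadratic kernels give the usual method. Throughout, we write

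$$s=\tau\sigma\|A\|^2,\qquad \mu=\gamma\tau>0.$$

For quadratic kernels, $\alpha=0$ gives the method of Zhu and Chan [16], which converges for $s<\mu$ by He, You and Yuan [8]. The choice $\alpha=1$ gives the method of Chambolle and Pock [2], which converges for $s<1$. Zhang, Kong, Liu and Shen [15] joined these two cases through the condition

$$s\left(\alpha^2+\frac{(1-\alpha)^2}{\mu}\right)\le1,\tag{1.3}$$

which is the positive semi-definiteness of their matrix (4.17). Optimizing over $\alpha$, they obtained $s\le1+\mu$.

Other conditions are known for quadratic kernels. Without strong convexity, $s<4/3$ suffices for $\alpha=1$ [7, 10], and $s<4/(1+2\alpha)$ suffices for $\alpha>1/2$ [1]. Smaller positive $\alpha$ are treated in [14]. With strong convexity, Ma, Cai, Jiang and Han [11] proved the tight condition $s<(4+2\mu)/3$ for $\alpha=1$. Tapia-Riera, Castera and Papadakis [12] obtained $s<(4+2\mu)/(1+2\alpha)$ for $\alpha\mu\ge1$, within a study of weakly convex problems. For Bregman distances, the standard constant-parameter condition remains $\alpha=1$, $s\le1$ [3, 9].

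The proof of (1.3) rests on a three-point identity, monotonicity and the Cauchy–Schwarz inequality. Each of these has a counterpart for Bregman distances in any norm. We therefore ask how far (1.3) can be improved at this level of generality. Our main contribution is the following answer, proved in Theorems 4.4 and 5.3.

| Class of problems | Threshold for each $\alpha\ge0$ | Best bound on $s$ over all real $\alpha$ |
|---|---|---|
| monotone operators, arbitrary norms | exactly $T(\alpha,\mu)$, see (3.1) | exactly $1+2\mu$ |
| convex functions, Euclidean norms | exactly $S(\alpha,\mu)$, see (3.3) | exactly $1+\mu+\sqrt{\mu(2+\mu)}$ |
| convex functions, arbitrary norms | between $T$ and $S$ | between $1+2\mu$ and $1+5\mu$ |

For $\alpha\le1/(1+\mu)$, the condition $s<T$ is the strict form of (1.3) with $\gamma$ replaced by $2\gamma$. In the first class, this is the only improvement possible for such $\alpha$. The last two rows show that the value of strong convexity depends on the norm. For small $\mu$, it raises the bound above 1 by about $\sqrt{2\mu}$ in a Euclidean norm. In general the gain is only of order $\mu$, which is the order found in [15].

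The counter-examples use non-quadratic kernels, so they do not limit the quadratic case. We do not decide what happens exactly on a threshold, and we do not determine the best constant in the last row.

Several ingredients have precedents. Strong convexity is used at two points, which produces the factor 2, in [2]. Function values enter the Lyapunov function in [1]. Cycles built from roots of unity appear in [6], and interpolation by maxima of quadratics is standard [13]. Nearly polyhedral kernels serve as worst cases in [5], and the entropy kernel is studied from this viewpoint in [4].

Section 2 fixes the setting, and Section 3 presents the new conditions. Section 4 proves convergence, and Section 5 proves sharpness. Section 6 concludes. The Appendix shows that $S$ is already sharp for the binary entropy kernel.

## 2. Preliminaries

The primal and dual spaces carry the standard pairing and their own norms, both written $\|\cdot\|$. The Euclidean norm is $|\cdot|$, and $\|A\|=\max\{\langle Ax,y\rangle:\|x\|\le1,\ \|y\|\le1\}$. A function $\phi$ is $\gamma$-strongly convex if, for $t\in[0,1]$,

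$$\phi(tx+(1-t)x')\le t\phi(x)+(1-t)\phi(x')-\tfrac\gamma2t(1-t)\|x-x'\|^2.$$

In that case $\phi(x')\ge\phi(x)+\langle u,x'-x\rangle+\frac\gamma2\|x'-x\|^2$ for all $u\in\partial\phi(x)$.

A *kernel* is a closed 1-strongly convex function $h$ that is differentiable on the nonempty interior of its domain. Its distance $D_h(x',x)=h(x')-h(x)-\langle\nabla h(x),x'-x\rangle$ is at least $\frac12\|x'-x\|^2$, and

$$\langle\nabla h(x)-\nabla h(x'),x'-x''\rangle=D_h(x'',x)-D_h(x'',x')-D_h(x',x).\tag{2.1}$$

With $M=\partial g$ and $N=\partial f^*$, the optimality conditions of (1.2) are

$$\begin{aligned}
u^{k+1}&:=\tau^{-1}\big(\nabla h(x^k)-\nabla h(x^{k+1})\big)-A^Ty^k\in M(x^{k+1}),\\
v^{k+1}&:=\sigma^{-1}\big(\nabla\psi(y^k)-\nabla\psi(y^{k+1})\big)+A\bar x^{k+1}\in N(y^{k+1}).
\end{aligned}\tag{2.2}$$

These inclusions also define the method for monotone operators $M$ and $N$, and each has at most one solution. A *solution* of the problem is a pair with $-A^Ty^*\in M(x^*)$ and $Ax^*\in N(y^*)$. We assume that a solution exists in $\operatorname{dom}h\times\operatorname{dom}\psi$, and that the iterates exist and lie in the interior of this set.

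Divide $h,\psi$ by $\tau,\sigma$, and divide the two norms by $\sqrt\tau,\sqrt\sigma$. This reversible change leaves the iterates unchanged. In Sections 4 and 5 we may therefore take

$$\tau=\sigma=1,\qquad \gamma=\mu,\qquad \|A\|=L:=\sqrt s .$$

We will use the following *gluing* construction. Let $\phi_1,\dots,\phi_n$ be $\gamma$-strongly convex quadratic functions, and let $z_1,\dots,z_n$ be points with $\phi_k(z_k)=0$ and $\phi_k(z_l)<0$ for $l\ne k$. Then $\max_l\phi_l$ equals $\phi_k$ near $z_k$. Convolve this maximum with an even smooth probability density of small support. The result is $C^\infty$ and $\gamma$-strongly convex, and its gradient at $z_k$ is $\nabla\phi_k(z_k)$.

## 3. New parameter conditions

We work under one of two assumptions. The second implies the first.

**Assumption:**

- **(M)** $M$ and $N$ are maximal monotone, and $\langle u-u',x-x'\rangle\ge\gamma\|x-x'\|^2$ whenever $u\in M(x)$ and $u'\in M(x')$.
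- **(C)** $M=\partial g$ and $N=\partial f^*$, where $g,f^*$ are proper closed convex and $g$ is $\gamma$-strongly convex.

Let $\alpha\ge0$ and $\beta=\min\{\alpha,1\}$. The first new condition is $s<T$, where

$$T(\alpha,\mu)=\begin{cases}\left(\beta^2+\dfrac{(1-\alpha)^2}{2\mu}\right)^{-1},&\beta\mu\le|1-\alpha|,\\[3mm] \dfrac{4+2\mu}{(1+\alpha)^2},&\text{otherwise.}\end{cases}\tag{3.1}$$

For the second condition, put $\bar S=1+\mu+\sqrt{\mu(2+\mu)}$ and

$$S_1(a)=\frac{2\mu}{(1+a-\alpha)^2},\qquad S_2(a)=\frac{2(2+\mu)(1+2a)}{(1+a+\alpha)^2}.\tag{3.2}$$

On the interval $\max\{\alpha-1,0\}<a<\alpha$, the function $S_1$ decreases and $S_2$ increases. Comparing them at the endpoints shows that they cross inside the interval exactly when $1/\bar S<\alpha<1/\mu$. In that case, let $a$ be the crossing point. Let $a=0$ if $\alpha\le1/\bar S$, and let $a=\alpha$ if $\alpha\ge1/\mu$. The second new condition is $s<S$, where

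$$S(\alpha,\mu)=\min\{S_1(a),S_2(a)\}=\begin{cases}2\mu/(1-\alpha)^2,&\alpha\le1/\bar S,\\ 2\mu/(1+a-\alpha)^2,&1/\bar S<\alpha<1/\mu,\\ (4+2\mu)/(1+2\alpha),&\alpha\ge1/\mu.\end{cases}\tag{3.3}$$

**Remarks:**

- We have
$$T=\min_{0\le\xi\le1}\frac{2\mu+4\xi^2}{(|1-\alpha|+2\beta\xi)^2},\tag{3.4}$$
since the derivative of the quotient has the sign of $|1-\alpha|\xi-\beta\mu$. Taking $\xi=1/2$ gives $T\le1+2\mu$. Equality holds at $\alpha=1/(1+2\mu)$.

- We have $S\le\bar S$, with equality at $\alpha=1/\bar S$. Indeed, adding the square roots of $S(1+a-\alpha)^2\le2\mu$ and $S(1+a+\alpha)^2\le2(2+\mu)(1+2a)$ gives
$$2(1+a)\sqrt S\le(1+a)\big(\sqrt{2\mu}+\sqrt{4+2\mu}\big)=2(1+a)\sqrt{\bar S}.$$
The equality case follows from $(\bar S-1)^2=2\mu\bar S$.

- The third branch of (3.3) is the condition of [12], now for general kernels. For $\alpha\mu<1$, the condition of [12] reads $s<2\mu^2/(2+\mu-2\alpha\mu)$ in our notation. This bound is below $2\mu$, whereas $S\ge2\mu$ there.

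- The bound $(4+2\mu)/3$ of [11] equals $S(1,\mu)$ when $\mu\ge1$ and exceeds it when $\mu<1$. So it extends to Bregman distances with Euclidean norms exactly when $\mu\ge1$.

## 4. Theoretical analysis

Fix a solution and write $e^k=x^k-x^*$, $z^k=y^k-y^*$, $\Delta x=x^{k+1}-x^k$ and $\Delta y=y^{k+1}-y^k$. Define

$$V_k=D_h(x^*,x^k)+D_\psi(y^*,y^k)-\alpha\langle Ae^k,z^k\rangle,\qquad W_k=g(x^k)-g(x^*)+\langle Ae^k,y^k\rangle .$$

For $a\ge0$, put $U_k=2V_k+2aW_k$ and $\kappa=1+a(2+\mu)$. When only (M) is assumed, we take $a=0$ and $W_k$ is not needed.

**Lemma 4.1.** *Assume (C), or assume (M) and $a=0$. For $k\ge1$,*

$$U_{k+1}-U_k\le-2\mu\|e^{k+1}\|^2-\kappa\|\Delta x\|^2-\|\Delta y\|^2+2\big\langle A\big((1+a)e^{k+1}-\alpha e^k\big),\Delta y\big\rangle,\tag{4.1}$$

$$U_k\ge(1+a\mu)\|e^k\|^2+\|z^k\|^2-2(\alpha-a)\langle Ae^k,z^k\rangle.\tag{4.2}$$

*Proof.* Compare (2.2) with the solution, using monotonicity and (2.1). This gives

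$$D_h(x^*,x^{k+1})-D_h(x^*,x^k)\le-\mu\|e^{k+1}\|^2-\tfrac12\|\Delta x\|^2-\langle Ae^{k+1},z^k\rangle,$$

$$D_\psi(y^*,y^{k+1})-D_\psi(y^*,y^k)\le-\tfrac12\|\Delta y\|^2+\langle A((1+\alpha)e^{k+1}-\alpha e^k),z^{k+1}\rangle .$$

The two coupling terms add up to

$$\langle A(e^{k+1}-\alpha e^k),\Delta y\rangle+\alpha\langle Ae^{k+1},z^{k+1}\rangle-\alpha\langle Ae^k,z^k\rangle .$$

This proves (4.1) for $a=0$. Under (C), we also have

$$g(x^{k+1})-g(x^k)\le\langle u^{k+1},\Delta x\rangle-\tfrac\mu2\|\Delta x\|^2\le-(1+\tfrac\mu2)\|\Delta x\|^2-\langle A\Delta x,y^k\rangle .$$

Hence $W_{k+1}-W_k\le-(1+\frac\mu2)\|\Delta x\|^2+\langle Ae^{k+1},\Delta y\rangle$, which proves (4.1) in general.

Since $-A^Ty^*\in\partial g(x^*)$, we have $W_k\ge\frac\mu2\|e^k\|^2+\langle Ae^k,z^k\rangle$. Together with the strong convexity of the kernels, this gives (4.2). ∎

**Lemma 4.2.** *There is a real number $\nu$ such that, for all primal vectors $e,e'$,*

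$$\Theta\|(1+a)e'-\alpha e\|^2\le(2\mu-\nu)\|e'\|^2+\nu\|e\|^2+\kappa\|e'-e\|^2\tag{4.3}$$

*in each of the following cases:*

*(a) the norm is arbitrary, $a=0$ and $\Theta=T$;*

*(b) the norm is Euclidean, $a$ is as in (3.3) and $\Theta=S$.*

*Proof.* (a) Let $\theta=\min\{\beta,(1+\alpha)/(2+\mu)\}$ and $\Lambda=1+\alpha-2\theta>0$. In both cases of (3.1), we have $1/T=\theta^2+\Lambda^2/(2\mu)$. Write

$$e'-\alpha e=\theta(e'-e)+(1-\theta)e'-(\alpha-\theta)e.$$

The norm of this vector is at most $\theta\|e'-e\|+\Lambda\bar e$. Here $\bar e$ is the convex combination of $\|e'\|$ and $\|e\|$ with weights $(1-\theta)/\Lambda$ and $(\alpha-\theta)/\Lambda$. By the Cauchy–Schwarz inequality,

$$T\|e'-\alpha e\|^2\le\|e'-e\|^2+2\mu\bar e^2.$$

Convexity of the square now gives (4.3) with $\nu=2\mu(\alpha-\theta)/\Lambda$.

(b) Let $c_\pm=1+a\pm\alpha$ and $\nu=\mu-Sc_-c_+/2$. The right side of (4.3) minus its left side equals

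$$\tfrac14(2\mu-Sc_-^2)\|e'+e\|^2+\tfrac14\big(2(2+\mu)(1+2a)-Sc_+^2\big)\|e'-e\|^2 .$$

This is nonnegative by (3.3). ∎

**Lemma 4.3.** *In the setting of Lemma 4.1, suppose that (4.3) holds and that $\vartheta:=\sqrt{s/\Theta}<1$. Then $E_k=U_k+\vartheta\nu\|e^k\|^2$ satisfies*

$$E_{k+1}\le E_k-(1-\vartheta)\big(2\mu\|e^{k+1}\|^2+\kappa\|\Delta x\|^2+\|\Delta y\|^2\big),\qquad E_k\ge(1-\vartheta)\big(\|e^k\|^2+\|z^k\|^2\big).$$

*Proof.* For all $x,y$ we have $2|\langle Ax,y\rangle|\le\vartheta(\Theta\|x\|^2+\|y\|^2)$. Applying this in (4.1) and using (4.3) gives the first inequality.

Next, take $e'=ae/(1+a)$ in (4.3). This yields

$$\Theta(\alpha-a)^2\le\frac{1+2a}{(1+a)^2}(1+a\mu+\nu),$$

and hence $\Theta(\alpha-a)^2\le1+a\mu+\nu$. Applying the same bound on the coupling term in (4.2) gives the second inequality. ∎

**Theorem 4.4.** *Let $\alpha\ge0$. Suppose that either*

*(a) (M) holds and $s<T(\alpha,\mu)$, or*

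*(b) (C) holds, the primal norm is Euclidean and $s<S(\alpha,\mu)$.*

*Then $\sum_k(\|x^k-x^*\|^2+\|y^{k+1}-y^k\|^2)<\infty$ and $\{y^k\}$ is bounded. If both kernels are finite everywhere, then $(x^k,y^k)$ converges to a solution.*

*Proof.* The first assertions follow from Lemmas 4.2 and 4.3 by summation.

If the kernels are finite everywhere, their gradients are continuous. Choose a subsequence with $y^{k_i}\to y^\infty$. By (2.2), $u^{k_i}\to-A^Ty^\infty$ and $v^{k_i}\to Ax^*$. The graphs of $M$ and $N$ are closed, so $(x^*,y^\infty)$ is a solution.

Use this solution in the definition of $E_k$. Then $V_{k_i}\to0$. In case (b) we also have $\limsup W_{k_i}\le0$, because $g(x^k)-g(x^*)\le\langle u^k,e^k\rangle$. Thus $E_{k_i}\to0$. By Lemma 4.3, $E_k\to0$ and $y^k\to y^\infty$. ∎

## 5. Counter-examples

We say that the method *can cycle* at $(\alpha,\mu,s)$ if there is an instance with these parameters such that:

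- the kernels are finite and $C^\infty$ everywhere;
- the solution is unique;
- some run is periodic with non-constant $x^k$.

We first combine a slow rotation with an oscillation of period two. We then add coordinates that make this orbit compatible with convexity.

### 5.1. A periodic orbit

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and write $x=(x_1,x_2)$. Let $n\ge4$ be even, and put

$$\omega=2\pi/n,\qquad \zeta=e^{i\omega},\qquad Rx=(\zeta x_1,-x_2).$$

Given real numbers $X\ne0$, $r>0$, $\xi\ge0$, $\eta\ge0$ and $\varphi$, set

$$x^k=R^k(X,\xi),\qquad y^k=R^k\Big(\frac{re^{i\varphi\omega}}{1-\bar\zeta},\ \eta\Big).$$

We use two geometries. Each comes with quadratic forms $Q$ and $\Gamma$ on the primal space and $Q'$ on the dual space, where

$$\Gamma(x)=\Gamma_1|x_1|^2+\Gamma_2x_2^2,\qquad Q'(y)=\lambda|y_1+\rho y_2|^2+y_2^2 .$$

- **Geometry I.** Both norms are Euclidean, $Q=|\cdot|^2$, $\Gamma_1=\Gamma_2=\lambda=1$ and $\rho=\varepsilon=0$.
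- **Geometry II.** The norms are $\|x\|=|x_1|+|x_2|$ and $\|y\|=\max\{|y_1|,|y_2|\}$. We require $\xi>0$ and $r<2\eta$, choose $\varepsilon>0$, and set
$$Q(x)=(1+\varepsilon^{-1})|x_1|^2+(1+\varepsilon)x_2^2,\qquad \Gamma_1=\frac{|X|+\xi}{|X|},\qquad \Gamma_2=\frac{|X|+\xi}{\xi},$$
$$\rho=\frac r{2\eta},\qquad \lambda=\frac1{1-\rho^2}.$$

By the Cauchy–Schwarz inequality, each form dominates the squared norm of its space. For $Q'$ in Geometry II, use $|y_1|\le|y_1+\rho y_2|+\rho|y_2|$. In both geometries $R$ is an isometry, the map $LI$ has norm $L$, and $g_0=\frac\mu2\Gamma$ is $\mu$-strongly convex and $R$-invariant.

Since $I-R$ is invertible, there are unique sequences $p^k=R^kp^0$ and $q^k=R^kq^0$ with

$$p^{k-1}-p^k=\nabla g_0(x^k)+Ly^{k-1},\qquad q^k-q^{k-1}=L\bar x^k .\tag{5.1}$$

These will be the gradients of the kernels. For $j$ modulo $n$, define

$$d_j=\langle p^0,x^0-x^j\rangle-\tfrac12Q(x^j-x^0),\qquad d_j'=\langle q^0,y^0-y^j\rangle-\tfrac12Q'(y^j-y^0).$$

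**Lemma 5.1.** *If $d_1>0$ and $d_1'>0$, the method can cycle under (M), with affine $M$ and $N$. If in addition*

$$d_{-j}+jd_1>0,\qquad d'_{-j}+jd'_1>0\qquad(1\le j\le n-2),\tag{5.2}$$

*then it can cycle under (C), with $g$ and $f^*$ of class $C^\infty$. In Geometry I, the norms of these instances are Euclidean.*

*Proof.* Append a variable $v\in\mathbb R^n$ to each space. Use the norms $(\|\cdot\|^2+|v|^2)^{1/2}$ and the map $A(x,v)=(Lx,0)$, which has norm $L$. Let $\mathbf b_k$, with $k$ modulo $n$, be the standard basis of $\mathbb R^n$. We describe the primal construction. The dual one is the same with $y^k,q^k,Q',d'_j$ in place of $x^k,p^k,Q,d_j$, and with $0$ in place of $g_0$.

*The kernel.* Suppose that numbers $Z_j$ satisfy $Z_0=0$ and $d_j+Z_j>0$ for $j\ne0$. For small $t>0$, put

$$\hat x^k=(x^k,t\mathbf b_k),\qquad \pi^k=-t^{-1}\sum_jZ_j\mathbf b_{k+j},$$

$$h_k(x,v)=\langle p^k,x-x^k\rangle+\langle\pi^k,v-t\mathbf b_k\rangle+\tfrac12Q(R^{-k}(x-x^k))+\tfrac12|v-t\mathbf b_k|^2 .$$

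Each $h_k$ is 1-strongly convex and vanishes at $\hat x^k$. For $j\ne0$,

$$h_k(\hat x^{k+j})=-(d_j+Z_j)+t^2<0.$$

Gluing gives a smooth kernel with $\nabla h(\hat x^k)=(p^k,\pi^k)$. By (5.1), the first inclusion in (2.2) then holds for $M(x,v)=(\nabla g_0(x),M_1(v))$, provided that

$$M_1(t\mathbf b_k)=\pi^{k-1}-\pi^k=t^{-1}\sum_j(Z_j-Z_{j+1})\mathbf b_{k+j}.\tag{5.3}$$

It remains to choose the $Z_j$ and a $\mu$-strongly monotone map $M_1$ satisfying (5.3).

*Monotone case.* Take $Z_1=-\theta$ with $0<\theta<d_1$. Take $Z_j=C$ for $2\le j\le n-1$, with $C$ large. Let $\Pi\mathbf b_k=\mathbf b_{k+1}$, and let $\mathbf 1$ be the all-ones vector. The affine map

$$M_1(v)=t^{-2}\big[\theta(I-\Pi)v+C(\Pi^{-1}-\Pi)v+(\langle\mathbf 1,v\rangle-t)\mathbf 1\big]$$

satisfies (5.3). The quadratic form of its linear part is

$$t^{-2}\big[\tfrac\theta2|v-\Pi v|^2+\langle\mathbf 1,v\rangle^2\big],$$

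which is at least $\mu|v|^2$ when $t$ is small.

*Convex case.* By (5.2), we can choose $0<\theta_1<\theta_2<d_1$ with $d_{-j}+j\theta_1>0$ for $1\le j\le n-2$. Take $Z_1=-\theta_2$ and $Z_{-j}=j\theta_1$ for $0\le j\le n-2$. Then

$$B_j:=Z_{j+1}-Z_j-Z_1>0\qquad(j\ne0).\tag{5.4}$$

Indeed, $B_1=(n-2)\theta_1+2\theta_2$, and every other $B_j$ with $j\neq0$ equals $\theta_2-\theta_1$. The quadratic function

$$\langle\pi^{k-1}-\pi^k,v-t\mathbf b_k\rangle+\tfrac\mu2|v-t\mathbf b_k|^2$$

vanishes at $t\mathbf b_k$. At $t\mathbf b_{k+j}$ with $j\ne0$, it equals $-B_j+\mu t^2<0$. Gluing gives a smooth $\mu$-strongly convex function whose gradient $M_1$ satisfies (5.3).

In both cases, the problem splits into three independent parts. The part in $(x,y)$ has the unique solution $(0,0)$. Each appended part asks for the zero of a continuous strongly monotone map. So the solution is unique. ∎

### 5.2. Letting the period grow

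Define

$$m=LXr,\qquad w=L\xi\eta-(2+2\varepsilon+\mu\Gamma_2)\xi^2,\qquad w'=(1+2\alpha)L\xi\eta-2\eta^2,$$

$$\Sigma=(1-\alpha)m+2(1+\alpha)L\xi\eta-\mu\Gamma(X,\xi)-2(1+\varepsilon)\xi^2-\tfrac12Q'(r,-2\eta).$$

The following values will be used below:

- In Geometry I, $\Gamma(X,\xi)=X^2+\xi^2$ and $Q'(r,-2\eta)=r^2+4\eta^2$.
- In Geometry II, $\Gamma(X,\xi)=(|X|+\xi)^2$ and $Q'(r,-2\eta)=4\eta^2$.

**Lemma 5.2.** *If $\Sigma>0$, then $\varphi$ can be chosen so that $d_1,d_1'>0$ for all large even $n$. Condition (5.2) also holds for all large even $n$ if, in addition,*

$$m>\lambda r^2,\qquad m+2w>0,\qquad m+2w'>\begin{cases}r^2&\text{in Geometry I},\\2\lambda r^2&\text{in Geometry II}.\end{cases}\tag{5.5}$$

*Proof.* Let $\chi_j=1$ for odd $j$ and $\chi_j=0$ for even $j$. Solving (5.1) gives

$$\begin{aligned}
\langle p^0,x^0-x^j\rangle&=(1-\cos j\omega)\operatorname{Re}\Omega-\sin j\omega\,\operatorname{Im}\Omega+(L\xi\eta-\mu\Gamma_2\xi^2)\chi_j,\\
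\langle q^0,y^0-y^j\rangle&=(1-\cos j\omega)\operatorname{Re}\Omega'-\sin j\omega\,\operatorname{Im}\Omega'+(1+2\alpha)L\xi\eta\,\chi_j,
\end{aligned}$$

where

$$\Omega=\frac{me^{i\varphi\omega}+\mu\Gamma_1X^2(\zeta-1)}{|1-\zeta|^2},\qquad \Omega'=\frac{me^{-i\varphi\omega}\big(1+\alpha(1-\bar\zeta)\big)}{|1-\zeta|^2}.$$

Fix an integer $j$ and let $n\to\infty$. Then $x^j-x^0\to(0,-2\xi\chi_j)$ and $y^j-y^0\to(jr,-2\eta\chi_j)$. Hence $d_j$ and $d_j'$ tend to

$$\begin{aligned}
\delta_j&=\tfrac m2j^2-(m\varphi+\mu\Gamma_1X^2)j+w\chi_j,\\
\delta_j'&=\tfrac m2j^2-m(\alpha-\varphi)j+w'\chi_j-\tfrac\lambda2(jr-2\rho\eta\chi_j)^2 .
\end{aligned}$$

Their sum at $j=1$ is $\delta_1+\delta_1'=\Sigma$, for every $\varphi$. Since $m\ne0$, we can choose $\varphi$ so that $\delta_1=\delta_1'=\Sigma/2$. This proves the first assertion.

Now assume (5.5). For $j\ge1$, put $J=j+\chi_j$. Then $2\le J\le j(j+1)$ and $J(J-1)\le j(j+1)$. Therefore

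$$\delta_{-j}+j\delta_1=\tfrac m2j(j+1)+wJ\ge\tfrac J2(m+2w)>0 .$$

In Geometry I, similarly,

$$\delta'_{-j}+j\delta'_1=\tfrac{m-r^2}2j(j+1)+w'J\ge\tfrac J2(m-r^2+2w')>0.$$

In Geometry II,

$$\delta'_{-j}+j\delta'_1=\tfrac m2j(j+1)+w'J-\tfrac\lambda2r^2J^2\ge\tfrac J2\big[(m-\lambda r^2)(J-2)+m+2w'-2\lambda r^2\big]>0 .$$

So (5.2) holds for each fixed $j$ once $n$ is large.

To treat all $j$ at once, put $\ell_j=|1-\zeta^j|/|1-\zeta|$. We have

$$1-\cos j\omega=\tfrac12|1-\zeta|^2\ell_j^2,\qquad |\sin j\omega|\le|1-\zeta|\ell_j,\qquad |y_1^j-y_1^0|=r\ell_j .$$

The points $x^j$ are bounded, and $\operatorname{Im}\Omega$ and $\operatorname{Im}\Omega'$ are $O(1/\omega)$. Thus, uniformly in $j$,

$$d_j\ge\big(\tfrac m2-o(1)\big)\ell_j^2-O(\ell_j+1),\qquad d_j'\ge\big(\tfrac{m-\lambda r^2}2-o(1)\big)\ell_j^2-O(\ell_j+1).$$

It follows that $d_j,d_j'\ge-C$ for all $j$ and all large $n$, with $C>0$ independent of both. For large $n$ we also have $d_1,d_1'\ge\Sigma/4$. Hence (5.2) holds for every $j>4C/\Sigma$, and the finitely many remaining $j$ were handled above. ∎

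### 5.3. Sharpness of the conditions

**Theorem 5.3.** *Let $\mu>0$.*

*(a) If $\alpha\ge0$ and $s>T(\alpha,\mu)$, the method can cycle under (M), for suitable norms and with affine operators.*

*(b) If $\alpha\ge0$ and $s>S(\alpha,\mu)$, or if $\alpha<0$ and $s>2\mu$, the method can cycle under (C) with Euclidean norms.*

*(c) If $\alpha$ is any real number and $s>1+5\mu$, the method can cycle under (C) for suitable norms.*

*In (b) and (c), the functions $g$ and $f^*$ can be taken of class $C^\infty$.*

*Proof.* By Lemmas 5.1 and 5.2, it suffices to arrange $\Sigma>0$ in (a), and both $\Sigma>0$ and (5.5) in (b) and (c).

**(a)** By (3.4) and continuity, there is $\xi\in(0,1)$ such that

$$sH^2>2\mu+4\xi^2,\qquad H:=|1-\alpha|+2\beta\xi=|1-\alpha|(1-\xi)+(1+\alpha)\xi .$$

Use Geometry II with $|X|=1-\xi$, $(1-\alpha)X\ge0$, $\eta=LH/2$ and $r=2\rho\eta$. As $\rho\uparrow1$ and $\varepsilon\downarrow0$, we have $2\Sigma\to sH^2-2\mu-4\xi^2>0$.

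**(b)** Use Geometry I. There are three constructions.

*First construction: $\alpha<1$.* Take $\xi=\eta=0$, $X=1$, and $r$ slightly below $L\min\{1,1-\alpha\}$. Then $w=w'=0$ and $m>r^2$, so (5.5) holds. Moreover,

$$\Sigma=(1-\alpha)Lr-\tfrac12r^2-\mu .$$

This is close to $\frac12s(1-\alpha)^2-\mu$ if $\alpha\ge0$, and close to $s(\frac12-\alpha)-\mu$ if $\alpha<0$. We obtain cycles whenever

$$0\le\alpha<1\ \text{ and }\ s>\frac{2\mu}{(1-\alpha)^2},\qquad\text{or}\qquad \alpha<0\ \text{ and }\ s>2\mu .\tag{5.6}$$

This covers negative $\alpha$ and the first branch of (3.3).

*Second construction: $1/\bar S<\alpha<1/\mu$.* Here $S=S_1(a)=S_2(a)$. With $c_\pm=1+a\pm\alpha$, we have $0<c_-<1$ and $1+2a<c_+<1+2\alpha$. Put $L_0=\sqrt S$ and take

$$\xi=1,\qquad \eta=L_0c_+/2,\qquad r=L_0c_-X .$$

At $L=L_0$, direct substitution gives

$$\Sigma+a(m+2w)=\big(\tfrac12Sc_-^2-\mu\big)X^2+\tfrac12Sc_+^2-(2+\mu)(1+2a)=0,$$

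$$m+2w=Sc_-X^2+Sc_+-2(2+\mu).$$

Since $Sc_+=2(2+\mu)(1+2a)/c_+<2(2+\mu)$, we can choose $X>0$ so that $m+2w=0$ at $L_0$. Then $\Sigma=0$ at $L_0$ as well.

Keep $X,r,\xi,\eta$ fixed and increase $L$. Both $\Sigma$ and $m+2w$ have the form $k_1L-k_2$ with $k_2>0$, and both vanish at $L_0$. So both are positive for $L>L_0$. For such $L$ we also have $m>r^2$, because $c_-<1$. Finally, $w'=\eta((1+2\alpha)L-c_+L_0)>0$. Thus (5.5) holds.

*Third construction: $\alpha\ge1/\mu$.* Again put $L_0=\sqrt S$. Take $\xi=1$, $\eta=(1+2\alpha)L_0/2$ and $r=L_0X/2$, with $X>0$. Both $w$ and $w'$ vanish at $L_0$ and are positive for $L>L_0$. Also $m>r^2$, so (5.5) holds. Since $\Sigma=w+w'+O(X^2)$, a small $X$ gives $\Sigma>0$.

**(c)** If $\mu\ge2/15$, then $\bar S\le1+5\mu$, and (b) applies for every $\alpha$. If $\mu<2/15$ and $\alpha\le3/5$, then $s>1+5\mu>\frac{25}2\mu$, and (5.6) applies.

It remains to treat $\alpha>3/5$. Use Geometry II with

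$$X=2.1,\qquad \xi=1,\qquad \eta=L,\qquad r=2L/X .$$

Then $\rho=1/X$, $m=2s$ and $\lambda r^2=4s/3.41<1.2\,s<m$. For small $\varepsilon$, the assumption $s>1+5\mu$ gives

$$\Sigma=2s-2(1+\varepsilon)-9.61\mu>0,\qquad m+2w=4s-4(1+\varepsilon)-6.2\mu>0 .$$

Finally, $m+2w'=4\alpha s>2.4\,s>2\lambda r^2$. ∎

By (b), a negative $\alpha$ never allows $s>2\mu$ in any of the three classes. Theorems 4.4 and 5.3, together with the first two remarks of Section 3, therefore establish the table in Section 1.

## 6. Conclusions

We determined the step-size threshold of Bregman PDHG for every $\alpha\ge0$ in two classes with a strongly convex or strongly monotone primal part. For monotone operators in arbitrary norms, the optimal condition of [15] improves to $s<1+2\gamma\tau$, and no larger bound is valid. For convex functions in Euclidean norms, the best bound is $1+\gamma\tau+\sqrt{\gamma\tau(2+\gamma\tau)}$. For convex functions in arbitrary norms, a bound $s<1+c\gamma\tau$ is valid with $c=2$ and invalid for every $c>5$. The best $c$ remains open.

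## Appendix

The kernels in Section 5 were built for the orbit. We now show that the threshold $S$ is already sharp for the binary entropy

$$h(x)=\psi(x)=\tfrac12\sum_i\big[(1+x_i)\ln(1+x_i)+(1-x_i)\ln(1-x_i)\big]$$

on the cube $[-1,1]^d$. This kernel is 1-strongly convex in the Euclidean norm, so Theorem 4.4(b) applies to it.

**Proposition A.1.** *Let $\tau,\sigma,\gamma>0$, $\alpha\ge0$ and $s>S(\alpha,\gamma\tau)$. In some dimension $d$, there is an instance satisfying (C), with $\tau\sigma\|A\|^2=s$, on which (1.2) with these kernels has a periodic run with non-constant $x^k$.*

*Proof.* Take the Geometry I data from Theorem 5.3(b), and the numbers $Z_j,B_j$ from the convex case of Lemma 5.1. Put $P_j=d_j+Z_j$, so that $P_0=0$ and $P_j>0$ otherwise. For small $t>0$, define points in the open cube of dimension $n+3$ by

$$\tilde x^k=\big(t\sqrt\tau\,x^k,\ (2c_{ki}-1)_{i=1}^n\big),\qquad c_{ki}=t^3\exp(-\tau P_{i-k}/t).$$

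Define $\tilde y^k$ in the same way from $\sigma$ and the dual data. Let $A=(\tau\sigma)^{-1/2}\operatorname{diag}(LI_3,0)$.

We estimate $D_h(\tilde x^{k+j},\tilde x^k)$. The first three coordinates contribute $\frac12\tau t^2|x^j-x^0|^2+O(t^4)$. The appended coordinate $i$ contributes

$$c_{k+j,i}\ln(c_{k+j,i}/c_{ki})+O(t^3).$$

The first term equals $\tau t^2P_j$ for $i=k+j$, and it is exponentially small for the other $i$. Hence

$$\tau^{-1}D_h(\tilde x^{k+j},\tilde x^k)=t^2\big[\langle p^0,x^0-x^j\rangle+Z_j\big]+O(t^3).$$

Let $u^k$ and $v^k$ be the vectors defined in (2.2) for these points. By (2.1), $R$-invariance and (5.1), for $j\ne0$,

$$\begin{aligned}
\langle u^k,\tilde x^k-\tilde x^{k+j}\rangle&=t^2\big[\langle p^{-1}-p^0-Ly^{-1},x^0-x^j\rangle+B_j\big]+O(t^3)\\
&=t^2\big[\tfrac\mu2|x^0-x^j|^2+B_j\big]+O(t^3)\\
&=\tfrac\gamma2|\tilde x^k-\tilde x^{k+j}|^2+t^2B_j+O(t^3).
\end{aligned}$$

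In the same way, $\langle v^k,\tilde y^k-\tilde y^{k+j}\rangle=t^2B_j'+O(t^3)$, where $B_j'$ is the dual counterpart of $B_j$. On the cube, define

$$g(x)=\max_k\big\{\langle u^k,x-\tilde x^k\rangle+\tfrac\gamma2|x-\tilde x^k|^2\big\},\qquad f^*(y)=\max_k\langle v^k,y-\tilde y^k\rangle,$$

and let both functions be $+\infty$ outside it. By (5.4), for small $t$ the $k$-th piece attains the maximum at the $k$-th point. So $u^k\in\partial g(\tilde x^k)$ and $v^k\in\partial f^*(\tilde y^k)$, and $(\tilde x^k,\tilde y^k)$ is a periodic run. The function $g$ is $\gamma$-strongly convex, and a saddle point exists because the cube is compact. ∎
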